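# The Exact Regularity of the Relaxed NewtonSLRA Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating projections and NewtonSLRA are known to induce second-order retractions on intersections of smooth manifolds. We determine how much of this conclusion holds for relaxed NewtonSLRA, the cheaper variant that keeps a single normal direction. Let an affine subspace meet a $C^\infty$ submanifold cleanly. We give a closed formula for an exponent $r_*\in(0,2]$, depending only on the principal angles, such that the limiting map is locally $C^r$ for every $r<r_*$. For every list of at least two angles in $(0,\pi/2)$, we construct a transversal real-analytic pair whose limiting map is not $C^{r_*}$. Consequently, the method induces a $C^1$ retraction whenever the sines of the largest and smallest nonzero principal angles have ratio less than $1+\sqrt2$, and this constant is best possible. No bound on the ratio guarantees $C^2$ regularity, and without a bound no positive Hölder exponent is guaranteed. The limit nevertheless always agrees with the projective retraction up to a fourth-order error.

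**Mathematics Subject Classification (2020):** 65K10 · 37D10 · 49M37 · 90C26.

**Keywords:** retraction; relaxed NewtonSLRA; circumcentered reflections; limiting map; Hölder regularity; principal angles.

## 1 Introduction

The local theory of alternating projections on manifolds was developed by Lewis and Malick [13] for transversal intersections and by Andersson and Carlsson [3] for clean ones. When one manifold is affine, the method can be accelerated. The NewtonSLRA scheme of Schost and Spaenlehauer [18] intersects the affine subspace with a tangent space of the other manifold. Its relaxed version, due to Nagasaka [14], replaces this tangent space by a hyperplane and so avoids solving a linear system.

Chen, He and Huang [8] proposed using the limits of such iterations as retractions in Riemannian optimization. They proved that alternating projections on cleanly intersecting $C^{3,1}$ manifolds give a second-order retraction, and that NewtonSLRA does so under transversality. Zheng and Chen extended this to NewtonSLRA with fixed regularization [20] and to polynomial acceleration [21]. All these results require a one-step map that is differentiable across the intersection, and the relaxed step generally is not. It appears in the experiments of [8], but the remark closing Section 4.7 there leaves the $C^2$ regularity of its limit undecided. We show that even Lipschitz continuity can fail, and we find the exact regularity that the principal angles guarantee.

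**Problem setting.** Let $\mathcal M_1\subset\mathbb R^n$ be an affine subspace and $\mathcal M_2\subset\mathbb R^n$ a $C^\infty$ embedded submanifold. Suppose that they intersect cleanly near $\bar x\in\mathcal M:=\mathcal M_1\cap\mathcal M_2$. For $x\in\mathcal M_1$ near $\bar x$, the relaxed step, as formulated in [8, Section 3.2.2], is

$$
\varphi(x):=\mathcal P_{\mathcal M_1\cap(\tilde x+(x-\tilde x)^\perp)}(\tilde x),\qquad \tilde x:=\mathcal P_{\mathcal M_2}(x). \tag{1.1}
$$

It fixes every point of $\mathcal M$. We study

$$
\psi(x,\eta):=\lim_{k\to\infty}\varphi^k(x+\eta),\qquad x\in\mathcal M,\quad \eta\in\mathrm T_x\mathcal M. \tag{1.2}
$$

Let $0<\lambda_1\le\dots\le\lambda_m\le1$ be the squared sines of the nonzero principal angles at $\bar x$, where $m=\dim\mathcal M_1-\dim\mathcal M$. Put

$$
J:=\{j:\lambda_1<\lambda_j<\lambda_m-\lambda_1\},\qquad
a_j:=\frac{\lambda_j-\lambda_1}{\lambda_j+\lambda_1},\qquad
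b_j:=\frac{2\lambda_m}{\lambda_1+\lambda_j}-1 .
$$

Thus $0<a_j<1<b_j$ for $j\in J$. The critical exponent is

$$
r_*:=\frac2{1+\Gamma},\qquad \Gamma:=\max_{j\in J}\frac{\log b_j}{\log(1/a_j)}, \tag{1.3}
$$

with $\Gamma:=0$ if $J$ is empty.

**Theorem 1 (Informal).** *In the setting above, the following hold.*

1. *Near $(\bar x,0)$, the map $\psi$ has the regularity in the middle column of Table 1.*
2. *For each list $0<\lambda_1\le\dots\le\lambda_m<1$ with $m\ge2$, there is a transversal real-analytic pair for which $\psi(\bar x,\cdot)$ lacks the regularity in the last column on every neighborhood of $0$.*
3. *If $\lambda_m/\lambda_1<3+2\sqrt2$, then $\psi$ is a local $C^1$ retraction. At every ratio $\lambda_m/\lambda_1\ge3+2\sqrt2$ there is a pair for which it is not Lipschitz near $(\bar x,0)$.*

| Principal angles | Holds for every pair | Fails for some pair |
|---|---|---|
| $\lambda_m<2\lambda_1$ | $C^{1,1}$ | $C^2$ |
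| $\lambda_m\ge2\lambda_1$ and $J=\emptyset$ | $C^r$ for each $r<2$ | $C^{1,1}$ |
| $J\ne\emptyset$ | $C^r$ for each $r<r_*$ | $C^{r_*}$ |

*Table 1. Regularity of $\psi$. The last column assumes $m\ge2$ and $\lambda_m<1$.*

For example, $(\lambda_1,\lambda_2,\lambda_3)=(\frac1{10},\frac15,\frac45)$ gives a pair in $\mathbb R^{11}$ with $r_*=2\log3/\log13\approx0.857$. On this same pair, alternating projections and standard NewtonSLRA give second-order retractions by [8].

The loss of smoothness comes from unstable zigzags. The error can alternate between two directions while shrinking by a factor $a_j$ per step. Meanwhile, a perturbation of size $\zeta$ in a third direction grows by a factor $b_j$. The two become comparable at a time $k$ with $\zeta b_j^k\approx a_j^k$. Motion along $\mathcal M$ is quadratic in the error, so the limit moves by about $a_j^{2k}$, which is $\zeta^{r_*}$ for the worst $j$. To prove the theorem, we must show that no other orbit is worse, prevent cancellation in this displacement, and reach the bad orbits from tangent steps $\bar x+\eta$.

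Several ingredients have a history. The zigzag and the monotonicity of its contraction ratio go back to Akaike [2] and Forsythe [10]. Its stability was analyzed by Pronzato, Wynn and Zhigljavsky [16], and for Polyak steps by He et al. [11]. Differentiability of limiting maps of smooth iterations was studied by Falconer [9]. Hölder exponents given by ratios of logarithmic rates are familiar from invariant foliations [12, 17]. To our knowledge, formula (1.3), its sharpness and the resulting retraction criterion are new.

**Outline of this paper.** Section 2 fixes the definitions. Section 3 rewrites the relaxed step and proves convergence. Section 4 proves part 1 of Theorem 1, and Section 5 proves parts 2 and 3. A scalar inequality is deferred to Appendix A.

## 2 Notations and Background

**Notations.** Euclidean and operator norms are written $\|\cdot\|$, and $\mathbb B(p,\ell)$ is an open ball. The distance to a set $D$ is $d_D$, and the nearest-point map is $\mathcal P_D$. For noninteger $r\in(0,2)$, a map is $C^r$ if its derivative of order $\lfloor r\rfloor$ is locally Hölder with exponent $r-\lfloor r\rfloor$. The classes $C^1$, $C^{1,1}$ and $C^2$ have their usual meanings. All these classes are preserved by composition with $C^\infty$ maps. Constants $C$ may change from line to line but do not depend on the starting point or the iteration index.

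### 2.1 Clean intersection and principal angles

**Assumption 1.** The set $\mathcal M_1=\bar x+\mathcal L$ is an affine subspace and $\mathcal M_2$ is a $C^\infty$ embedded submanifold containing $\bar x$. Near $\bar x$, their intersection $\mathcal M$ is a $C^\infty$ embedded submanifold with $\mathrm T_x\mathcal M=\mathcal L\cap\mathrm T_x\mathcal M_2$. Moreover, $m=\dim\mathcal M_1-\dim\mathcal M\ge1$.

The clean-intersection condition follows from transversality, $\mathcal L+\mathrm T_{\bar x}\mathcal M_2=\mathbb R^n$. Define

$$
g:=\tfrac12d_{\mathcal M_2}^2\big|_{\mathcal M_1}.
$$

This function is smooth near $\bar x$, and $\nabla g(x)=\mathcal P_{\mathcal L}(x-\mathcal P_{\mathcal M_2}(x))$. At $x\in\mathcal M$ its Hessian is $\mathcal P_{\mathcal L}\mathcal P_{\mathrm N_x\mathcal M_2}|_{\mathcal L}$, whose kernel is $\mathrm T_x\mathcal M$. The numbers $\lambda_i$ are the $m$ positive eigenvalues of $\nabla^2g(\bar x)$. We write $\kappa:=\lambda_m/\lambda_1$.

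### 2.2 Retraction

**Definition 2.1.** A *local retraction* is a $C^1$ map $\psi$ from a neighborhood of $(\bar x,0)$ in $\mathrm T\mathcal M$ to $\mathcal M$ such that

$$
\psi(x,t\eta)=x+t\eta+o(t). \tag{R1}
$$

It is of *second order* if it is $C^2$ and also

$$
\mathcal P_{\mathrm T_x\mathcal M}\big(\psi(x,t\eta)-x-t\eta\big)=o(t^2). \tag{R2}
$$

The projective retraction $(x,\eta)\mapsto\mathcal P_{\mathcal M}(x+\eta)$ of a smooth submanifold is of second order [1].

## 3 Revisit of relaxed NewtonSLRA

### 3.1 The update as a gradient step

A point $x'\in\mathcal M_1$ lies in $\tilde x+(x-\tilde x)^\perp$ exactly when $\langle x'-x,\nabla g(x)\rangle=-2g(x)$. On this set, $\|x'-x\|^2$ and $\|x'-\tilde x\|^2$ differ by a constant. Hence, whenever $\nabla g(x)\ne0$,

$$
\varphi(x)=x-\frac{2g(x)}{\|\nabla g(x)\|^2}\nabla g(x). \tag{3.1}
$$

This is Polyak's step [15] for $d_{\mathcal M_2}$ on $\mathcal M_1$. In convex feasibility, the same formula describes extrapolated alternating projections [4] and the circumcentered-reflection method started in the affine subspace [5, 6]. Bello-Cruz [7] determined its sharp linear rate for two subspaces. In that case the limit is the orthogonal projection onto the intersection, so no regularity question arises.

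For a positive definite matrix $A$ and $g(y)=\frac12\langle y,Ay\rangle$, the step becomes

$$
T_A(y):=y-t_A(y)Ay,\qquad t_A(y):=\frac{\langle y,Ay\rangle}{\|Ay\|^2},\qquad T_A(0):=0 .
$$

The map $T_A$ is continuous and homogeneous of degree one. The step length lies in $[1/\lambda_{\max}(A),1/\lambda_{\min}(A)]$, and

$$
\langle T_Ay,Ay\rangle=0,\qquad
\|T_Ay\|^2=\|y\|^2-t_A(y)\langle y,Ay\rangle\le\Big(1-\frac{\lambda_{\min}(A)}{\lambda_{\max}(A)}\Big)\|y\|^2. \tag{3.2}
$$

### 3.2 Local normal form and convergence

Choose a smooth local parametrization $\gamma(s)$ of $\mathcal M$ with $\gamma(0)=\bar x$. Choose also smoothly varying isometries $E(s):\mathbb R^m\to\mathcal L\cap(\mathrm T_{\gamma(s)}\mathcal M)^\perp$. Then

$$
\chi(s,y):=\gamma(s)+E(s)y
$$

gives tubular coordinates on $\mathcal M_1$, with $\mathcal P_{\mathcal M}(\chi(s,y))=\gamma(s)$. The matrix $A(s):=E(s)^*\nabla^2g(\gamma(s))E(s)$ is positive definite, and $A(0)$ has eigenvalues $\lambda_1,\dots,\lambda_m$. We work on the convex sets $U_\delta:=\{(s,y):\|s\|+\|y\|<\delta\}$.

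**Lemma 3.1.** *Under Assumption 1, there are $\delta_0,\tau\in(0,1)$ and $L\ge1$ such that $\Phi:=\chi^{-1}\circ\varphi\circ\chi$ is defined on $U_{\delta_0}$ and has the form*

$$
\Phi(s,y)=\big(s+w(s,y),\ T_{A(s)}(y)+e(s,y)\big). \tag{3.3}
$$

*The maps $w,e$ vanish for $y=0$. For $y\ne0$ they are smooth, and for $i+l\le2$,*

$$
\|\partial_s^i\partial_y^l(w,e)\|\le C\|y\|^{2-l},\qquad
\|\partial_s^i\partial_y^l\,T_{A(s)}(y)\|\le C\|y\|^{1-l}. \tag{3.4}
$$

*Moreover, $\Phi$ is $L$-Lipschitz, multiplies $\|y\|$ by at most $\tau$, and maps $U_\delta$ into itself for every $\delta\le\delta_0$.*

*Proof.* Write $y=R\omega$ with $R\ge0$ and $\|\omega\|=1$. Taylor's formula gives

$$
2g\circ\chi=R^2\big(\langle\omega,A(s)\omega\rangle+RF_1\big),\qquad
(\nabla g)\circ\chi=R\big(E(s)A(s)\omega+RF_2\big),
$$

where $F_1,F_2$ are smooth in $(s,R,\omega)$ up to $R=0$. In particular, $\nabla g\ne0$ for small $R>0$.

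By (3.1), $\Phi(s,R\omega)$ is also smooth up to $R=0$. Its value there is $(s,0)$ and its $R$-derivative is $(0,T_{A(s)}\omega)$. Thus $(w,e)=R^2F_3(s,R,\omega)$ with $F_3$ smooth. This and the homogeneity of $T_{A(s)}$ give (3.4).

The map $\Phi$ is continuous and has bounded derivative off the subspace $\{y=0\}$, which it fixes. It is therefore Lipschitz. The contraction of $\|y\|$ follows from (3.2) and (3.4) for small $\delta_0$. Finally, the image $(s^+,y^+)$ satisfies

$$
\|s^+\|+\|y^+\|\le\|s\|+(\tau+C\delta_0)\|y\|,
$$

which gives invariance after decreasing $\delta_0$. ∎

For $p\in U_{\delta_0}$, write $p_k=(s_k,y_k):=\Phi^k(p)$.

**Proposition 1.** *Under Assumption 1, the limit (1.2) exists and belongs to $\mathcal M$ for $(x,\eta)$ near $(\bar x,0)$, and*

$$
\|\psi(x,\eta)-\mathcal P_{\mathcal M}(x+\eta)\|\le C\|\eta\|^4 .
$$

*In particular, (R1) and (R2) hold.*

*Proof.* We have $\|y_k\|\le\tau^k\|y_0\|$ and $\|w(p_k)\|\le C\|y_k\|^2$. Hence $p_k\to(s_\infty(p),0)$, where

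$$
s_\infty(p)=s_0+\sum_{k\ge0}f_k(p),\qquad f_k:=w\circ\Phi^k,\qquad \sum_{k\ge0}\|f_k(p)\|\le C\|y_0\|^2. \tag{3.5}
$$

Since $\mathcal M_1$ is affine, it contains $x+\eta$. Therefore

$$
\psi(x,\eta)=\gamma\big(s_\infty(\chi^{-1}(x+\eta))\big). \tag{3.6}
$$

For this starting point, $\gamma(s_0)=\mathcal P_{\mathcal M}(x+\eta)$ and $\|y_0\|=d_{\mathcal M}(x+\eta)=O(\|\eta\|^2)$. ∎

Thus $\psi$ is a retraction exactly when it is $C^1$, and a second-order retraction exactly when it is $C^2$.

## 4 Regularity of the Limiting Map

Assumption 1 is in force throughout this section. As in [8], we study the limit through the series of its increments. Here the derivatives of the terms in (3.5) may grow exponentially, so we estimate their Hölder norms.

### 4.1 The quadratic model

Write $A=A(0)$, $T=T_A$, $t=t_A$ and $\rho(y):=\|Ty\|/\|y\|$. For $y\ne0$, we have $Ty=0$ exactly when $y$ is an eigenvector of $A$. Call $y\ne0$ a *two-cycle* if $T^2y=\alpha y$ for some $\alpha>0$. Parts (b) and (c) below are classical [2, 10, 16], and we include their short proofs.

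**Lemma 4.1.** *Let $y\ne0$.*

*(a) With $\nu=Ay/\|Ay\|$, one has $\mathrm DT(y)=(I-2\nu\nu^\top)(I-t(y)A)$. In particular, $\|\mathrm DT(y)\|=\|I-t(y)A\|\le\kappa$.*

*(b) If $Ty\ne0$, then $\rho(Ty)\ge\rho(y)$, with equality only if $y$ is a two-cycle.*

*(c) If $T^2y=\alpha y$ with $\alpha>0$, then $y$ is a sum of eigenvectors for two eigenvalues $\lambda_i<\lambda_j$. The polynomial $Q(\lambda):=(1-t(y)\lambda)(1-t(Ty)\lambda)$ satisfies*

$$
Q(\lambda)=\alpha+(1-\alpha)\Big(1-\frac\lambda{\lambda_i}\Big)\Big(1-\frac\lambda{\lambda_j}\Big),\qquad
0<\alpha\le\Big(\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i}\Big)^2. \tag{4.1}
$$

*Proof.* (a) The derivative of $Ay/\|Ay\|^2$ is $\|Ay\|^{-2}(I-2\nu\nu^\top)A$, and the gradient of $\langle y,Ay\rangle$ is $2Ay$. Apply the product rule.

(b) The orthogonality in (3.2) gives $\langle T^2y,y\rangle=\langle Ty,y\rangle=\|Ty\|^2$. Apply the Cauchy–Schwarz inequality and its equality case.

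(c) We have $Q(A)y=\alpha y$, and $y$ is not an eigenvector. Since $Q-\alpha$ is quadratic, exactly two distinct eigenvalues occur in $y$. The formula follows from $Q(0)=1$. Since $Q$ has real roots, its minimum $Q((\lambda_i+\lambda_j)/2)$ is nonpositive, which gives the bound on $\alpha$. ∎

**Lemma 4.2.** *If $y$ is a two-cycle with $T^2y=\alpha y$, then*

$$
\|\mathrm DT^{2k}(y)\|\le(1+k\kappa^2)\,\alpha^{-\Gamma k}\qquad(k\ge1).
$$

*Proof.* By homogeneity, $\mathrm DT^{2k}(y)=B^k$ with $B=\mathrm DT(Ty)\mathrm DT(y)$. Let $V$ be the plane spanned by the two eigencomponents of $y$. Both reflection vectors in Lemma 4.1(a) lie in $V$, so $B$ preserves $V$ and $V^\perp$.

On $V$, we have $\det B=Q(\lambda_i)Q(\lambda_j)=\alpha^2$, and $By=\alpha y$ by Euler's identity. In a suitable orthonormal basis, $B|_V$ is therefore triangular, with diagonal entries $\alpha$ and off-diagonal entry of modulus at most $\kappa^2$. Hence $\|B^k|_V\|\le1+k\kappa^2$.

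On $V^\perp$, we have $B=Q(A)$. Lemma A.1 gives $\|Q(A)\|\le\alpha^{-\Gamma}$. ∎

Fix $0<r<r_*$. For $k\ge1$, define

$$
G_k(y):=\Big(\frac{\|T^ky\|}{\|y\|}\Big)^{2-r}\max\{1,\|\mathrm DT^k(y)\|\}^r
$$

when $y\neq0$ is not an eigenvector. By Lemma 4.1(b), the orbit of such a point never reaches $0$. Set $G_k=0$ on eigenvectors.

The function $G_k$ is homogeneous of degree zero. It is continuous, including at eigenvectors, because $G_k\le\rho^{2-r}\kappa^{kr}$. Away from eigenvectors, the chain rule gives $G_{k+l}(y)\le G_k(y)G_l(T^ky)$.

The next lemma passes from two-cycles to all orbits. It is in the spirit of semi-uniform ergodic theorems [19], but monotonicity permits a direct proof.

**Lemma 4.3.** *There is $N\ge1$ such that $G_N(y)\le\frac12$ for all $y\ne0$.*

*Proof.* At a two-cycle, Lemma 4.2 gives

$$
G_{2k}(y)\le(1+k\kappa^2)^r\alpha^{k(2-r-r\Gamma)}.
$$

Here $2-r-r\Gamma>0$, and $\alpha\le1-1/\kappa$ by (3.2). So there is an even $N_0$ such that $G_{N_0}\le\frac14$ at every two-cycle.

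The compact set $\mathcal K:=\{y:\|y\|=1,\ G_{N_0}(y)\ge\frac12\}$ contains neither eigenvectors nor two-cycles. By Lemma 4.1(b), there is $\epsilon_0>0$ with $\rho(Ty)-\rho(y)\ge\epsilon_0$ on $\mathcal K$. Along an orbit, $\rho$ is nondecreasing and lies in $[0,1]$. A normalized orbit therefore visits $\mathcal K$ at most $1/\epsilon_0$ times.

With $C_0:=\max\{1,\max G_{N_0}\}$, we obtain $G_{lN_0}\le(2C_0)^{1/\epsilon_0}2^{-l}$. Take $N=lN_0$ with $l$ large. ∎

### 4.2 $C^r$ regularity of the limiting map $\psi$

We use the chain rule in the form

$$
\mathrm D^2(F_{l-1}\circ\dots\circ F_0)=\sum_{i<l}\mathrm D(F_{l-1}\circ\dots\circ F_{i+1})\,\mathrm D^2F_i[J_i,J_i], \tag{4.2}
$$

where $J_i=\mathrm D(F_{i-1}\circ\dots\circ F_0)$ and all derivatives are evaluated along the orbit.

First consider a bounded number of steps. Let $p\in U_{\delta_0/2}$, $j\le N$ and $y_j\ne0$. If $\|p'-p\|<\|y_j\|/(4L^N)$, then $p'\in U_{\delta_0}$, and the Lipschitz bound gives $\frac12\|y_i\|\le\|y_i'\|\le2\|y_i\|$ for $i\le j$. Thus $\Phi^j$ is smooth on this ball. By (3.4) and (4.2),

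$$
\|\mathrm D\Phi^j\|\le L^N,\qquad \|\mathrm D^2\Phi^j\|\le\frac{C_N}{\|y_j\|}\qquad\text{on }\mathbb B\Big(p,\frac{\|y_j\|}{4L^N}\Big). \tag{4.3}
$$

**Lemma 4.4.** *There are $0<\delta\le\delta_0/2$ and $0<\epsilon\le1/(4L^N)$ with the following property. For each $p\in U_\delta$ with $y_N\ne0$, there is $\sigma(p)\ge1$ such that*

$$
\|\mathrm D\Phi^N\|\le\sigma(p)\ \text{ on }\mathbb B(p,\epsilon\|y_N\|),\qquad
\|y_N\|^{2-r}\sigma(p)^r\le\tfrac34\|y_0\|^{2-r}.
$$

*Proof.* We claim that, for small $\delta$, every such $p$ satisfies

$$
\big(\|y_N\|/\|y_0\|\big)^{2-r}\max\{1,\|\mathrm D\Phi^N(p)\|\}^r\le\tfrac23. \tag{4.4}
$$

Otherwise, take a sequence of violating points tending to $0$ along which $y_0/\|y_0\|\to\omega$. By (3.3) and induction, $y_i/\|y_0\|\to T^i\omega$ for $i\le N$.

If $\omega$ is an eigenvector, the left side of (4.4) tends to $0$, because $\|\mathrm D\Phi^N\|\le L^N$. Otherwise every $T^i\omega$ is nonzero, and (3.4) gives $\mathrm D\Phi(p_i)\to\operatorname{diag}(I,\mathrm DT(T^i\omega))$. The left side then tends to $G_N(\omega)\le\frac12$. Both cases contradict the choice of the sequence.

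Choose $\epsilon\le1/(4L^N)$ with $(1+C_N\epsilon)^r\le\frac98$, and set

$$
\sigma(p):=(1+C_N\epsilon)\max\{1,\|\mathrm D\Phi^N(p)\|\}.
$$

The two assertions follow from (4.3) and (4.4). ∎

We can now attach to each increment $f_k$ a length scale on which it is controlled.

**Lemma 4.5.** *Put $B_k:=C(k+1)(3/4)^{\lfloor k/N\rfloor}$ with $C$ sufficiently large. For each $p\in U_\delta$ with $y_k\ne0$, there is $\ell_k(p)\in(0,1)$ such that $f_k$ is smooth on $\mathbb B(p,\ell_k(p))$ and satisfies there*

$$
\|\mathrm D^if_k\|\le B_k\,\ell_k(p)^{r-i},\qquad i=0,1,2. \tag{4.5}
$$

*Proof.* Write $k=lN+j$ with $0\le j<N$, and set

$$
S_i:=\prod_{h<i}\sigma(p_{hN}),\qquad S:=S_l,\qquad \ell_k(p):=\epsilon\|y_k\|/S .
$$

The sequence $S_i$ is nondecreasing, and $\|y_k\|\le\|y_{iN}\|$ for $i\le l$. Induction with Lemma 4.4 shows that, for $i\le l$, the map $\Phi^{iN}$ has derivative bounded by $S_i$ on $\mathbb B(p,\ell_k(p))$ and sends this ball into $\mathbb B(p_{iN},\epsilon\|y_k\|)$. On the same ball, (4.2) and (4.3) give

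$$
\|\mathrm D^2\Phi^{lN}\|\le\sum_{i<l}\frac S{S_{i+1}}\,\frac{C_N}{\|y_k\|}\,S_i^2\le\frac{C_NlS^2}{\|y_k\|}.
$$

Apply (4.3) to the remaining $j$ steps. We obtain $\|\mathrm D\Phi^k\|\le CS$ and $\|\mathrm D^2\Phi^k\|\le C(k+1)S^2/\|y_k\|$, and the $y$-component of $\Phi^k$ has norm at most $2\|y_k\|$. The bounds on $w$ in (3.4) now yield

$$
\|\mathrm D^if_k\|\le C(k+1)\|y_k\|^{2-i}S^i
=C(k+1)\big(\|y_k\|^{2-r}S^r\big)\big(\|y_k\|/S\big)^{r-i}.
$$

Finally, $\|y_k\|^{2-r}S^r\le\|y_{lN}\|^{2-r}S^r\le(3/4)^l$ by Lemma 4.4. ∎

**Theorem 2.** *Under Assumption 1, for every $r\in(0,r_*)$ there is a neighborhood of $(\bar x,0)$ in $\mathrm T\mathcal M$ on which $\psi$ is $C^r$.*

*Proof.* It suffices to treat $r\ne1$. Put $i=\lfloor r\rfloor$.

If $y_k=0$, set $\ell_k(p)=0$. At such a point, $\|f_k(p')\|\le CL^{2k}\|p'-p\|^2$, so $f_k(p)=0$ and $\mathrm Df_k(p)=0$. Hence $\|\mathrm D^if_k(p)\|\le B_k\ell_k(p)^{r-i}\le B_k$ at every point of $U_\delta$.

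Take $p,p'\in U_\delta$ with $\ell_k(p)\ge\ell_k(p')$. If $\|p-p'\|<\ell_k(p)$, apply (4.5) at order $i+1$ along the segment joining them. Otherwise, apply the preceding bound at each point separately. In both cases,

$$
\|\mathrm D^if_k(p)-\mathrm D^if_k(p')\|\le2B_k\|p-p'\|^{r-i}.
$$

Since $\sum_kB_k<\infty$, the series (3.5) converges in the $C^r$ norm on $U_\delta$. Formula (3.6) completes the proof. ∎

### 4.3 $C^{1,1}$ regularity of the limiting map $\psi$

**Theorem 3.** *Under Assumption 1, if $\lambda_m<2\lambda_1$, then $\psi$ is $C^{1,1}$ near $(\bar x,0)$.*

*Proof.* **Step 1: first derivatives.** Apply Lemma 4.1(a) to $A(s)$. Since $\kappa<2$, there is $\tau_1<1$ such that $\|\mathrm DT_{A(s)}(y)\|\le\tau_1$ for small $s$ and all $y\ne0$.

Fix $p$ near $0$ with $y_k\ne0$. For $j<k$, we have

$$
\mathrm D\Phi(p_j)=\operatorname{diag}\big(I,\mathrm DT_{A(s_j)}(y_j)\big)+O(\|y_j\|).
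$$

Thus $\|\mathrm D\Phi(p_j)\|\le1+C\tau^j$, and all products of consecutive Jacobians are uniformly bounded.

For a unit vector $v$, write $v_j=(v_j^s,v_j^y):=\mathrm D\Phi^j(p)v$. Then $\|v_{j+1}^y\|\le\tau_1\|v_j^y\|+C\tau^j$. Fixing $q\in(\max\{\tau,\tau_1\},1)$, we get

$$
\|v_j^y\|+\|y_j\|\,\|v_j^s\|\le Cq^j\qquad(j\le k).
$$

**Step 2: second derivatives.** By (3.4),

$$
\|\mathrm D^2\Phi(p_j)[v_j,v_j]\|\le Cq^{2j}/\|y_j\|,\qquad
\|\mathrm D^2w(p_k)[v_k,v_k]\|\le Cq^{2k}.
$$

Using (4.2) and $\|\mathrm Dw(p_k)\|\le C\|y_k\|$, we obtain

$$
\|\mathrm D^2f_k(p)[v,v]\|\le Cq^{2k}+C\sum_{j<k}q^{2j}\frac{\|y_k\|}{\|y_j\|}\le Cq^k.
$$

On the closed set $\{y_k=0\}$, the derivative $\mathrm Df_k$ vanishes, as in the proof of Theorem 2. It is continuous there because $\|\mathrm Df_k\|\le CL^k\|y_k\|$. Splitting a segment at its first and last points in this set shows that $\mathrm Df_k$ is $Cq^k$-Lipschitz. Step 1 also gives $\|\mathrm Df_k\|\le C\tau^k$. Hence (3.5) converges in $C^{1,1}$, and (3.6) applies. ∎

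## 5 Sharpness of the Regularity Bounds

Fix $m\ge2$ and $0<\lambda_1\le\dots\le\lambda_m<1$. We first construct a pair whose intersection is a line, along which all iterates drift in the same direction. We then rotate this pair so that tangent steps reach its singularities. In this section, subscripts denote coordinates and superscripts count iterations.

### 5.1 A model with monotone drift

Put $c_i:=\sqrt{\lambda_i/(1-\lambda_i)}$ and $\bar z:=c_m$. In coordinates $(y,z,h)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$, define

$$
\mathcal M_1^0:=\{h=0\},\qquad \mathcal M_2^0:=\{h=F(y,z)\},
$$

where

$$
F(y,z):=\big(c_1y_1+y_1^2,\ c_2y_2,\ \dots,\ c_{m-1}y_{m-1},\ zy_m\big).
$$

Near $(0,\bar z,0)$, these manifolds intersect transversally along the $z$-axis. The manifold $\mathcal M_2^0$ is an orthogonal product of a parabola, $m-2$ lines and a saddle surface. Its half squared distance on $\mathcal M_1^0$ therefore splits as

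$$
g^0(y,z)=g_1(y_1)+\tfrac12\sum_{1<i<m}\lambda_iy_i^2+g_m(y_m,z).
$$

The functions $g_1,g_m$ are smooth near the base point, and $g_m$ is even in $y_m$. The Hessian formula of Section 2.1 gives the Taylor expansions

$$
g_1=\tfrac12\lambda_1y_1^2+O(|y_1|^3),\qquad
g_m=\tfrac12\Lambda(z)y_m^2+O(y_m^4),\qquad \Lambda(z):=\frac{z^2}{1+z^2}.
$$

Note that $\Lambda(\bar z)=\lambda_m$ and $\Lambda'(\bar z)>0$.

Let $\varphi_0$ be the relaxed step for this pair. Its step length $t=2g^0/\|\nabla g^0\|^2$ lies between two positive constants near $(0,\bar z)$. By (3.1),

$$
\begin{aligned}
y_1^+&=\big(1-t\lambda_1+O(|y_1|)\big)y_1, & y_i^+&=(1-t\lambda_i)y_i\quad(1<i<m),\\
y_m^+&=\big(1-t\Lambda(z)+O(y_m^2)\big)y_m,\qquad & z^+&=z-t\big(\tfrac12\Lambda'(z)+O(y_m^2)\big)y_m^2 .
\end{aligned} \tag{5.1}
$$

The iteration converges by Section 3.2. Define its total drift by $\Delta(y,z):=z-\lim_kz^k$. This function is even in $y_m$ and vanishes when $y_m=0$. Since no step increases $z$, there is $c_0>0$ such that

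$$
\Delta(y,z)\ge c_0\,|y_m^k|^2\qquad\text{for every }k\ge0. \tag{5.2}
$$

### 5.2 Singularities of the drift

Fix any $z_0>\bar z$ sufficiently close to $\bar z$, and put $\Lambda_0:=\Lambda(z_0)>\lambda_m$.

**Lemma 5.1.** *The function $\Delta$ is not $C^2$ on any neighborhood of $(0,z_0)$.*

*Proof.* Suppose that it is. Its quadratic Taylor polynomial at $(0,z_0)$ is even in $y_m$ and vanishes for $y_m=0$. It therefore equals $\beta y_m^2$ for some $\beta$.

Take $y=\epsilon\omega$, where exactly the coordinates $\omega_1$ and $\omega_m$ are nonzero. Divide the identity

$$
\Delta(y,z_0)-\Delta(y^+,z^+)=z_0-z^+
$$

by $\epsilon^2\omega_m^2$ and let $\epsilon\to0$. By (5.1),

$$
\beta\big(1-(1-t\Lambda_0)^2\big)=\tfrac12t\Lambda'(z_0),\qquad
t=\frac{\lambda_1\omega_1^2+\Lambda_0\omega_m^2}{\lambda_1^2\omega_1^2+\Lambda_0^2\omega_m^2}.
$$

Thus $\beta\Lambda_0(2-t\Lambda_0)=\frac12\Lambda'(z_0)>0$ for every $t\in(1/\Lambda_0,1/\lambda_1)$. This is impossible. ∎

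**Lemma 5.2.** *If $\lambda_m\ge2\lambda_1$, then $\Delta$ is not $C^{1,1}$ on any neighborhood of $(0,z_0)$.*

*Proof.* Start at $(de_1,z_0)$ with $d>0$ small. Only $y_1$ changes along this orbit. Each new value is the point where the $y_1$-axis meets the tangent line to the parabola at the projected point.

If $y_1\ne0$, the projected point is not the origin, because the axis is not normal to the parabola there. A tangent line meets the parabola only at its point of tangency, so it misses the origin. Thus $y_1^k\ne0$ for all $k$.

The step lengths along this orbit satisfy $t_k=1/\lambda_1+O(d)$. Since $\Lambda_0>2\lambda_1$, for small $d$ there is $b>1$ with $|1-t_k\Lambda_0|\ge b$ for all $k$.

Now start at $(de_1+\zeta e_m,z_0)$. For fixed $k$, (5.1) gives $y_m^k/\zeta\to\prod_{i<k}(1-t_i\Lambda_0)$ as $\zeta\to0$. By (5.2),

$$
\liminf_{\zeta\to0}\zeta^{-2}\Delta(de_1+\zeta e_m,z_0)\ge c_0b^{2k}\qquad\text{for every }k.
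$$

An even $C^{1,1}$ function of $\zeta$ that vanishes at $0$ is $O(\zeta^2)$. Since $d$ can be arbitrarily small, the assertion follows. ∎

**Lemma 5.3.** *If $J\ne\emptyset$, there is $r'\in(0,r_*)$ with the following property. Arbitrarily close to $0$ there are points $\hat y$ with $\hat y_m=0$ such that, for some $c>0$ and all small $\zeta$,*

$$
\Delta(\hat y+\zeta e_m,z_0)\ge c|\zeta|^{r'}. \tag{5.3}
$$

*Proof.* Let $j$ attain the maximum in (1.3), so that $1<j<m$. Put $b:=2\Lambda_0/(\lambda_1+\lambda_j)-1>b_j$. Choose $0<a_-<a_j<a_+<1$ and $1<b_-<b$ such that

$$
\mu:=\frac{b_-}{a_+}>1,\qquad r':=\frac{2\log(1/a_-)}{\log\mu}<\frac{2\log(1/a_j)}{\log(b_j/a_j)}=r_* .
$$

**Step 1: one iteration near the zigzag.** Restrict to the invariant subspace on which all coordinates of $y$ other than $y_1,y_j,y_m$ vanish. Define

$$
v:=\log\frac{\lambda_jy_j^2}{\lambda_1y_1^2},\qquad \xi:=\Big|\frac{y_m}{y_1}\Big| .
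$$

When $|v|,\xi,|y_1|$ are small,

$$
t=\frac{1+e^v}{\lambda_1+\lambda_je^v}+O(|y_1|+\xi^2).
$$

By (5.1), the ratios $y_1^+/y_1$ and $y_j^+/y_j$ equal, up to errors of the same order,

$$
\frac{(\lambda_j-\lambda_1)e^v}{\lambda_1+\lambda_je^v}\qquad\text{and}\qquad-\frac{\lambda_j-\lambda_1}{\lambda_1+\lambda_je^v}.
$$

Hence $v^+=-v+O(|y_1|+\xi^2)$. For every sufficiently small $\epsilon>0$, the conditions

$$
|v|\le\epsilon,\qquad \xi\le\epsilon,\qquad |y_1|\le\epsilon,\qquad |z-z_0|\le\epsilon \tag{5.4}
$$

therefore imply

$$
a_-|y_1|\le|y_1^+|\le a_+|y_1|,\qquad |y_m^+|\ge b_-|y_m|,\qquad |v^+|\le|v|+C_1(|y_1|+\xi^2). \tag{5.5}
$$

The constant $C_1$ does not depend on $\epsilon$. Fix $\epsilon$ so small that also $C_1\epsilon^2/(1-\mu^{-2})\le\epsilon/2$.

**Step 2: leaving the zigzag.** Put $\hat y:=d\,(e_1+\sqrt{\lambda_1/\lambda_j}\,e_j)$ with $d>0$ small. Start at $(\hat y+\zeta e_m,z_0)$ with $0<|\zeta|\le\epsilon d$. Initially $v=0$.

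Suppose that (5.4) holds at all times before $k$. During these steps, $\xi$ grows by a factor of at least $\mu$ and $|y_1|$ shrinks by a factor of at most $a_+$. Summing the last inequality of (5.5) gives

$$
|v^k|\le\frac{C_1d}{1-a_+}+\frac{C_1\epsilon^2}{1-\mu^{-2}}.
$$

Also $|y_1^k|\le d$, and $|z^k-z_0|\le Cd^2$ by (3.5). For small $d$, these three quantities are at most $\epsilon$, independently of $k$ and $\zeta$.

Since $\xi$ grows geometrically, (5.4) first fails at a finite time $K\ge1$, and it fails because $\xi^K>\epsilon$.

**Step 3: the resulting drift.** At the preceding time, $\epsilon\ge\xi^{K-1}\ge\mu^{K-1}|\zeta|/d$. At time $K$, we have $|y_m^K|>\epsilon|y_1^K|\ge\epsilon d\,a_-^K$. Since $a_-^2=\mu^{-r'}$, inequality (5.2) yields

$$
\Delta(\hat y+\zeta e_m,z_0)\ge c_0\epsilon^2d^2\mu^{-Kr'}\ge c_0\epsilon^2d^2\Big(\frac{|\zeta|}{\mu\epsilon d}\Big)^{r'}.
$$

This is (5.3). ∎

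An even $C^{r_*}$ function of $\zeta$ that vanishes at $0$ is $O(|\zeta|^{r_*})$. So, under the hypothesis of Lemma 5.3, $\Delta$ is not $C^{r_*}$ near $(0,z_0)$. If $r_*\le1$, then $r'<1$, and $\Delta$ is neither differentiable at $(\hat y,z_0)$ nor Lipschitz near it.

**Remark 5.1.** For $\zeta=0$, the same induction keeps the orbit in (5.4) forever, so it converges only linearly. Transversality alone therefore does not give the quadratic rate reported for the relaxed update in [8, Section 3.2.2]. This agrees with the sharp subspace rate in [7] and with the linear decay observed in the experiments of [8].

### 5.3 Reaching the singularities by tangent steps

In the model, tangent steps remain on the intersection. Replacing coordinates by radii curves the intersection without changing the iteration.

**Theorem 4.** *Let $m\ge2$ and $0<\lambda_1\le\dots\le\lambda_m<1$. There are a linear subspace $\mathcal M_1$ and a real-analytic submanifold $\mathcal M_2$ of $\mathbb R^{3m+2}$, transversal at a point $\bar x$ and having these squared principal sines there, such that on every neighborhood of $0$ in $\mathrm T_{\bar x}\mathcal M$:*

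1. *$\psi(\bar x,\cdot)$ is not $C^2$;*
2. *if $\lambda_m\ge2\lambda_1$, it is not $C^{1,1}$;*
3. *if $J\ne\emptyset$, it is not $C^{r_*}$;*
4. *if $r_*\le1$, it is not Lipschitz and has points of nondifferentiability.*

*Proof.* **Step 1: construction.** Choose an orthogonal map $O:\mathbb R^{m+1}\to\mathbb R^m\times\mathbb R$ sending $(1,\dots,1)/\sqrt{m+1}$ to $(0,1)$. For $u=(u_1,\dots,u_{m+1})\in(\mathbb R^2\setminus\{0\})^{m+1}$, put

$$
\pi(u):=O\big(\|u_1\|,\dots,\|u_{m+1}\|\big).
$$

This map is real-analytic and $1$-Lipschitz, and $\mathrm D\pi$ has orthonormal rows. Define

$$
\mathcal M_1:=\mathbb R^{2m+2}\times\{0\},\qquad \mathcal M_2:=\{(u,h):u_i\neq0\text{ for all }i,\ h=F(\pi(u))\}.
$$

Let $R:=\bar z/\sqrt{m+1}$, and let $\bar x$ have all $u_i=(R,0)$ and $h=0$. The derivative of $F\circ\pi$ is surjective there, so the intersection is transversal. Locally,

$$
\mathcal M=\{(u,0):\|u_1\|=\dots=\|u_{m+1}\|\}.
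$$

From now on we identify $(u,0)$ with $u$.

**Step 2: reduction to the model.** Since $\pi$ is $1$-Lipschitz, $g\ge g^0\circ\pi$. Near $\bar x$, the nearest point in the model corresponds to positive radii. Assigning these radii to the directions $u_i/\|u_i\|$ gives a point of $\mathcal M_2$ at the same distance. Thus $g=g^0\circ\pi$ near $\bar x$.

It follows that $\nabla^2g(\bar x)=\mathrm D\pi^\top\nabla^2g^0(0,\bar z)\,\mathrm D\pi$ has the prescribed positive eigenvalues. Moreover, $\nabla g=\mathrm D\pi^\top\nabla g^0$ is radial in each copy of $\mathbb R^2$ and has the same norm as $\nabla g^0$. By (3.1), the iteration preserves the directions of the $u_i$ near $\bar x$ and satisfies $\pi\circ\varphi=\varphi_0\circ\pi$.

**Step 3: tangent steps.** For $\theta\in\mathbb R^{m+1}$, the vector $\eta(\theta):=((0,\theta_1),\dots,(0,\theta_{m+1}))$ is tangent to $\mathcal M$ at $\bar x$. Write

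$$
(y(\theta),z(\theta)):=\pi(\bar x+\eta(\theta))=O\Big(\sqrt{R^2+\theta_1^2},\dots,\sqrt{R^2+\theta_{m+1}^2}\Big).
$$

For every $\epsilon>0$, this is a local analytic diffeomorphism at $\theta=\epsilon(1,\dots,1)$. It sends that point to $(0,z_0)$, where $z_0=\sqrt{\bar z^2+(m+1)\epsilon^2}>\bar z$.

By Step 2, the last coordinate of $\pi(\psi(\bar x,\eta(\theta)))$ is

$$
z(\theta)-\Delta(y(\theta),z(\theta)).
$$

Any of the listed regularity properties of $\psi(\bar x,\cdot)$ near $0$ would therefore pass to $\Delta$ near $(0,z_0)$ for small $\epsilon$. Lemmas 5.1–5.3 exclude them. ∎

**Corollary 5.1.** *Under Assumption 1, $\psi$ is a local retraction if*

$$
\lambda_m(\lambda_j-\lambda_1)<\lambda_j(\lambda_j+\lambda_1)\qquad\text{for all }j. \tag{5.6}
$$

*Every list with $\lambda_m<1$ that violates (5.6) occurs for a transversal real-analytic pair whose limiting map is not a local retraction. Moreover:*

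*(a) Condition (5.6) holds if $\kappa<3+2\sqrt2$, or if there are at most two distinct $\lambda_i$.*

*(b) For each $\kappa\ge3+2\sqrt2$, there is such a pair in $\mathbb R^{11}$ with ratio $\kappa$ whose limiting map is not Lipschitz near $(\bar x,0)$.*

*(c) For each $r\in(0,1)$, there is such a pair in $\mathbb R^{11}$ whose limiting map is not $r$-Hölder near $(\bar x,0)$.*

*Proof.* We have $r_*>1$ exactly when $a_jb_j<1$ for all $j\in J$. Clearing denominators gives the inequality in (5.6), which is automatic for $j\notin J$. The first two assertions now follow from Proposition 1 and Theorems 2 and 4.

For $x=\lambda_j/\lambda_1>1$, condition (5.6) reads

$$
\kappa<\frac{x(x+1)}{x-1}=3+(x-1)+\frac2{x-1}.
$$

The right side has minimum $3+2\sqrt2$, attained at $x=1+\sqrt2$. If there are at most two distinct $\lambda_i$, then $J$ is empty. This proves (a).

For (b), take a list proportional to $(1,1+\sqrt2,\kappa)$. For (c), take one proportional to $(1,x,2x+2)$. Then $b_2=3$ and $a_2\to1$ as $x\to\infty$, so $r_*\to0$. ∎

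**Remark 5.2.** The failure is not confined to one base point. In the example of the introduction, $c_1=\frac13$, $c_2=\frac12$ and $\bar z=2$. After rotating the four planes, every nearby point of $\mathcal M$ is a base point of the same construction, with $\lambda_3$ replaced by $\Lambda(z)$. The inequality $r_*<1$ persists. Hence $\psi(x,\cdot)$ fails to be Lipschitz near $0$ for every $x$ in an open subset of $\mathcal M$.

## 6 Conclusion

For a clean intersection of an affine subspace with a $C^\infty$ manifold, relaxed NewtonSLRA satisfies both expansions required of a second-order retraction. Its smoothness, however, is limited by the principal angles, and Table 1 gives the exact worst case for $m\ge2$ and angles below $\pi/2$. In particular, a numerical test of the expansions cannot establish that the limit is a retraction. The sharpness statements concern the class of all smooth pairs with given angles, and individual pairs can behave better. We have not determined whether the same exponents are attained when $\mathcal M_2$ is required to be a fixed-rank matrix manifold.

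## Appendix A Technical lemma

**Lemma A.1.** *Let $\lambda_i<\lambda_j$, and let $Q$ and $\alpha$ satisfy (4.1). Then $|Q(\lambda_l)|\le\alpha^{-\Gamma}$ for every $l$.*

*Proof.* Put $u:=\log(1/\alpha)>0$. Since $\Gamma\ge0$, only the case $|Q(\lambda_l)|>1$ needs an argument.

**Case 1: $Q(\lambda_l)>1$.** By (4.1), $(1-\lambda_l/\lambda_i)(1-\lambda_l/\lambda_j)>1$, which means $\lambda_l>\lambda_i+\lambda_j$. Hence $j\in J$. Set

$$
K:=\Big(\frac{\lambda_m}{\lambda_1}-1\Big)\Big(\frac{\lambda_m}{\lambda_j}-1\Big)\ge\Big(\frac{\lambda_l}{\lambda_i}-1\Big)\Big(\frac{\lambda_l}{\lambda_j}-1\Big)>1.
$$

Then

$$
\log Q(\lambda_l)\le H(u):=\log\big(1+(K-1)(1-e^{-u})\big).
$$

The function $H$ is concave and $H(0)=0$, so $H(u)/u$ is nonincreasing. By (4.1) and $\lambda_i\ge\lambda_1$, we have $u\ge u_j:=2\log(1/a_j)$. Also,

$$
1+(K-1)(1-a_j^2)=1+\frac{4\lambda_m(\lambda_m-\lambda_1-\lambda_j)}{(\lambda_1+\lambda_j)^2}=b_j^2 .
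$$

Therefore $H(u)/u\le H(u_j)/u_j=\log b_j/\log(1/a_j)\le\Gamma$.

**Case 2: $Q(\lambda_l)<-1$.** Now $\lambda_i<\lambda_l<\lambda_j$. Set

$$
K:=\Big(\frac{\lambda_l}{\lambda_1}-1\Big)\Big(1-\frac{\lambda_l}{\lambda_m}\Big),\qquad x:=1-\frac{\lambda_1+\lambda_l}{\lambda_m}.
$$

By (4.1), $1<|Q(\lambda_l)|\le(1-\alpha)K-\alpha$. Thus $K>1$ and

$$
\log|Q(\lambda_l)|\le|Q(\lambda_l)|-1\le(1-\alpha)(K-1)\le u(K-1).
$$

It remains to show that $K-1\le\Gamma$. We have

$$
0<K-1\le K-\frac{\lambda_l-\lambda_1}{\lambda_m}=\frac{\lambda_l-\lambda_1}{\lambda_1}\,x .
$$

In particular $x>0$, so $l\in J$. Finally,

$$
\log b_l=\log\frac{1+x}{1-x}\ge2x,\qquad \log\frac1{a_l}\le\frac1{a_l}-1=\frac{2\lambda_1}{\lambda_l-\lambda_1}.
$$

Hence $K-1\le\log b_l/\log(1/a_l)\le\Gamma$. ∎
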